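\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{A Short Proof of the Quantum Memory Advantage\\
in Pauli Transfer Matrix Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caro showed that the Pauli transfer matrix of an $n$-qubit channel can be
learned to entrywise accuracy $\varepsilon$ from $\cO(n/\varepsilon^4)$ copies
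of its Choi state using a quantum memory, whereas $\Omega(4^n/\varepsilon^2)$
adaptive, ancilla-assisted queries are necessary without one. We give a short,
self-contained proof of both bounds.

For the upper bound, we show that signs need no measurement scheme of their own.
Any routine that estimates absolute values of expectations also yields their
signs when it is run a second time, on a mixture of the unknown state with a
known one. For the lower bound, we multiply the likelihoods of two channels that
differ in one sign and apply Parseval's identity. This gives
$4^n/(32\varepsilon^2)$ queries for all $n\geq1$ and $0<\varepsilon<1$.
\end{abstract}

\section{Introduction}

A learner who can store the outputs of a quantum process and measure them
jointly may need exponentially fewer experiments than one who measures after
every use. Caro \cite{Car22} established such a separation for a basic task:
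estimating the matrix of an arbitrary channel in the Pauli basis.

Each half of this result has one difficulty. With quantum memory, Bell sampling
readily gives the absolute values of the entries, but existing proofs need a
second kind of experiment, with its own analysis, to find the signs. Without
quantum memory, one must control arbitrary entangled and adaptively chosen
inputs, which takes several pages of partial trace computations in \cite{Car22}.
This suggests two questions:
\begin{center}
\textit{\textbf{(1)} Is the routine for absolute values already enough to find the signs?}\\
\textit{\textbf{(2)} Can the lower bound be read off directly from Parseval's identity?}
\end{center}

\subsection{Overview of the Results}

Both answers are yes. They lead to a proof of the following explicit form of
\cite[Theorem~1.1]{Car22}. The learning models are recalled in
Section~\ref{sec:prelim}.

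\begin{theorem}[Caro's separation]\label{thm:main}
Let $n\geq1$ and $\varepsilon,\delta\in(0,1)$. Consider the task of estimating
all $16^n$ Pauli transfer matrix entries $2^{-n}\tr[\sigma_A\cN(\sigma_B)]$ of an
unknown $n$-qubit channel $\cN$ to within $\varepsilon$.
\begin{enumerate}
\item[(a)] A learner with quantum memory solves the task with probability at
least $1-\delta$ from $\cO\big((n+\log(1/\delta))/\varepsilon^4\big)$ copies of
the Choi state of $\cN$.
\item[(b)] Every learner without quantum memory that solves the task with
probability at least $2/3$ makes at least $4^n/(32\varepsilon^2)$ queries to
$\cN$, even with auxiliary systems and adaptively chosen inputs and
measurements. This remains true under the promise that $\cN$ is
doubly-stochastic and entanglement-breaking and has only two non-zero entries.
\end{enumerate}
\end{theorem}

Part~(b) includes the version with promises proved in \cite{Car22}. Our proof
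gives slightly more than the original one: $\varepsilon$ need not be small, and
it suffices that each entry separately is accurate with probability $2/3$.
Beyond linear algebra, the only result we use without proof is Hoeffding's
inequality.

\subsection{Techniques and Proof Overview}

\paragraph{Upper bound with quantum memory}
Let $r$ be an unknown real number, and let $s$ be a known one with
$|s|\geq|r|$. Adding $r$ to $s$ cannot reverse the sign of $s$, so
\begin{equation}\label{eq:idea}
r=\operatorname{sign}(s)\,|r+s|-s .
\end{equation}
Thus an absolute value determines $r$. Once we know the absolute values of all
Pauli expectations of a state, we can write down a reference state whose
expectations are all about as large or larger, because the unknown state itself
shows that one exists. A coin flip between the two states performs the addition
in \eqref{eq:idea}, up to a factor $2$, for all Paulis at once. The error
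analysis is one triangle inequality.

\paragraph{Lower bound without quantum memory}
Consider the channels with Choi states $4^{-n}(I\pm\theta P)$, where $P$ is a
Pauli string. The likelihood of a sequence of outcomes is proportional to a
product of factors $1\pm\theta\tr[P\tau]$, where each $\tau$ is a state that does
not depend on $P$. Multiplying the two likelihoods leaves the factors
$1-\theta^2\tr[P\tau]^2$. By Parseval's identity, $\tr[P\tau]^2$ is
$\cO(4^{-n})$ on average over $P$. So it takes $\Omega(4^n/\theta^2)$ factors to
tell the two signs apart.

\subsection{Related Work}

\paragraph{Estimating Pauli expectations}
The upper bound in \cite{Car22} applies a theorem of Huang, Kueng, and Preskill
\cite{HKP21} to the Choi state. We keep this reduction and the first stage of
their protocol (Lemma~\ref{lem:bell}). Their second stage finds signs by a
sequence of gentle many-copy measurements.

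The simplest earlier alternative that we know is due to Chen, Gong, and Ye
\cite{CGY24} and to King, Gosset, Kothari, and Babbush \cite{KGKB24}. They
separate the large expectations of the unknown state $\rho$ from the small ones,
choose a reference state $\xi$ that mimics the large ones, estimate the products
$\tr[P\rho]\tr[P\xi]$ on $\rho\otimes\xi$, and infer the signs from these. Li's
recent polynomial-time protocol \cite{Li26} also relies on such products.

The idea of choosing a reference state from the magnitude estimates belongs to
\cite{CGY24,KGKB24}. Our change is to mix it with $\rho$ instead of tensoring it
with $\rho$. This removes the product estimation, the threshold between large and
small expectations, and the division by small numbers. The sign step then uses
no property of Pauli operators at all. To our knowledge, the resulting black-box
reduction (Lemma~\ref{lem:signs}) is new. Reading a sign against a known offset
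is of course an old principle, familiar from homodyne detection. Kerenidis and
Prakash \cite{KP20} use it for pure-state amplitudes, given controlled state
preparation.

\paragraph{Lower bounds without quantum memory}
We use the hard channels of \cite{Car22}. They derive from the hard states of
\cite{HKP21,CCHL22}, and the pairing of opposite signs with a Pauli second moment
bound appears in \cite{CCHL22}. Lemma~\ref{lem:tester} is the standard tester
description of a channel experiment \cite{Zim08,CDP09}. Bravo-Prieto, Gong, and
Mele \cite{BGM26} apply it along adaptive transcripts, as we do, in their lower
bound for diamond-norm tomography. Subramanian, Kwon, and Jiang \cite{SKJ26}
recover the $\Omega(4^n/\varepsilon^2)$ bound from a general lemma on multi-copy
protocols.

The proofs in \cite{CCHL22,Car22} compare a mixture of alternatives with a null
hypothesis, using Jensen's inequality and an estimate of the logarithm that
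restricts $\varepsilon$. We compare the two signs directly, through the classical
overlap inequality of Le Cam (see \cite[Chapter~2]{Tsy09}). Testing with the
Pauli index known only after the experiment also appears in \cite{Hua22,COZ24}.
The ingredients of our lower bound are therefore known, and our contribution to
this half is the short route through them.

\subsection{Summary and Directions for Future Work}

The separation rests on two facts about Pauli strings: their tensor squares
commute, and they are orthogonal. Like \cite[Theorem~1.1]{Car22},
Theorem~\ref{thm:main} counts only copies and queries. We do not reprove the
running-time bounds or the Hamiltonian learning application given elsewhere in
\cite{Car22}, and we do not claim that our reference state can be found or
prepared efficiently. We close with two questions.
\begin{itemize}
\item Do $\cO(n/\varepsilon^2)$ Choi state copies suffice with unrestricted
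quantum memory? By Lemma~\ref{lem:signs}, it would be enough to achieve this rate
for the absolute values of Pauli expectations.
\item Without quantum memory, does simultaneous accuracy cost an extra factor of
$n$ compared with accuracy for each entry separately?
\end{itemize}

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes notation and the learning models.
Section~\ref{sec:upper} proves Theorem~\ref{thm:main}(a), and
Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(b).

\section{Preliminaries}\label{sec:prelim}

\subsection{Choi States and the Pauli Transfer Matrix}

Write $\sigma_A$, $A\in\{0,1,2,3\}^n$, for the $n$-qubit Pauli strings, and let
$\ket\Omega=2^{-n/2}\sum_i\ket i\ket i$. The Choi state and the Pauli transfer
matrix (PTM) of an $n$-qubit channel $\cN$ are
\[
J_\cN=(\id\otimes\cN)(\ket\Omega\bra\Omega)
=2^{-n}\sum_{i,j}\ket i\bra j\otimes\cN(\ket i\bra j),
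\qquad
R_{A,B}=2^{-n}\tr[\sigma_A\cN(\sigma_B)].
\]
Expanding $\sigma_B$ in the matrix units $\ket i\bra j$ gives
\begin{equation}\label{eq:ptm}
R_{A,B}=\tr[(\sigma_B^\top\otimes\sigma_A)\,J_\cN].
\end{equation}
Let $\cP$ be the set of the $16^n$ operators $\sigma_B^\top\otimes\sigma_A$. Up to
signs, these are the $2n$-qubit Pauli strings. Hence they are Hermitian, they
square to $I$, and any two of them commute or anticommute. The operators
$2^{-n}P$, $P\in\cP$, form a Hilbert--Schmidt orthonormal basis. So every
$2n$-qubit state $\tau$ satisfies $\tau=4^{-n}\sum_P\tr[P\tau]P$ and, by
Parseval's identity,
\begin{equation}\label{eq:parseval}
\sum_{P\in\cP}\tr[P\tau]^2=4^n\tr[\tau^2]\leq4^n .
\end{equation}
A channel is doubly-stochastic if $\cN(I)=I$. It is entanglement-breaking if
$\id\otimes\cN$ maps every state to a separable one. This holds whenever $\cN$
measures its input and prepares a state depending on the outcome.

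\subsection{Learning With and Without Quantum Memory}

We use the models of \cite[Section~2.2]{Car22}.

\begin{definition}[Learning with quantum memory from Choi access]
The learner receives copies of $J_\cN$ and may process and measure them jointly.
\end{definition}

\begin{definition}[Learning without quantum memory]
In each of $T$ rounds, the learner prepares a state on an arbitrarily large
auxiliary system and $n$ qubits, applies $\id\otimes\cN$, and measures the whole
output with an arbitrary POVM. Only classical data pass between rounds. The state
and the POVM may depend on all earlier outcomes and on private randomness. The
estimates are a function of the \emph{transcript} $\ell$, which lists the random
choices and the $T$ outcomes.
\end{definition}

As in \cite{Car22}, transcripts are discrete. Remark~\ref{rem:continuous} covers
the continuous case.

\section{Pauli Transfer Matrix Learning With Quantum Memory}\label{sec:upper}

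We begin with absolute values. Hoeffding's inequality \cite{Hoe63} states that
the average of $k$ independent $\pm1$-valued random variables differs from its
mean by more than $t$ with probability at most $2e^{-kt^2/2}$.

\begin{lemma}[Bell sampling \cite{HKP21}]\label{lem:bell}
Let $\eta,\delta\in(0,1)$ and $k=\lceil2\eta^{-4}\ln(2\cdot16^n/\delta)\rceil$.
From $2k$ copies of any $2n$-qubit state $\rho$, one can estimate all
$|\tr[P\rho]|$, $P\in\cP$, to within $\eta$, with probability at least
$1-\delta$.
\end{lemma}

\begin{proof}
Since $PQ=\pm QP$ for $P,Q\in\cP$, the observables $P\otimes P$ commute. Measure
all of them on each of $k$ pairs $\rho\otimes\rho$. For each $P$, this gives $k$
independent signs with mean $\tr[P\rho]^2$. Let $a_P$ be their average. By
Hoeffding's inequality and a union bound, $|a_P-\tr[P\rho]^2|\leq\eta^2$ for all
$P$, except with probability $2\cdot16^ne^{-k\eta^4/2}\leq\delta$. In that case
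$\sqrt{|a_P|}$ is within $\eta$ of $|\tr[P\rho]|$, because
$(x-y)^2\leq|x^2-y^2|$ for $x,y\geq0$.
\end{proof}

The next lemma recovers the signs by calling the same routine again.

\begin{lemma}[Signs from absolute values]\label{lem:signs}
Fix any finite set of observables $O$. Suppose that a routine, given $m$ copies
of an arbitrary state $\rho$, estimates all $|\tr[O\rho]|$ to within $\eta$ with
probability at least $1-\delta$. Then two runs of the routine, using at most $2m$
copies of $\rho$, suffice to estimate all $\tr[O\rho]$ to within $6\eta$ with
probability at least $1-2\delta$.
\end{lemma}

\begin{proof}
Run the routine on $\rho$ to get estimates $u_O$. Choose any density matrix $\xi$
with
\[
|\tr[O\xi]|\geq u_O-\eta\qquad\text{for all }O,
\]
and abort if there is none. If the first run succeeded, then $\rho$ is such a
matrix, so we do not abort. Now run the routine on $(\rho+\xi)/2$ to get
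estimates $v_O$. Each copy of this mixture is made by flipping a fresh fair coin
and supplying either $\rho$ or the known state $\xi$. With probability at least
$1-2\delta$ both runs succeed, which we now assume.

Fix $O$, and write $r=\tr[O\rho]$, $s=\tr[O\xi]$, and $x=(r+s)/2$. The learner
knows $s$ and a sign $z\in\{\pm1\}$ with $zs=|s|$, and outputs
\[
\hat r=2zv_O-s .
\]
Since $|s|\geq u_O-\eta\geq|r|-2\eta$, we have $zx\geq(|s|-|r|)/2\geq-\eta$.
Hence $zx$ is within $2\eta$ of its absolute value $|x|$, which in turn is within
$\eta$ of $v_O$. As $r=2x-s$, we get $|\hat r-r|=2|v_O-zx|\leq6\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:ptm}, the PTM entries are the numbers $\tr[PJ_\cN]$, $P\in\cP$.
Apply Lemma~\ref{lem:signs} to $\rho=J_\cN$, using the routine of
Lemma~\ref{lem:bell} with accuracy $\varepsilon/6$ and failure probability
$\delta/2$. This takes at most
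$4\lceil2(6/\varepsilon)^4\ln(4\cdot16^n/\delta)\rceil$ copies.
\end{proof}

\section{The Exponential Lower Bound Without Quantum Memory}\label{sec:lower}

The input state, the auxiliary system, and the measurement enter the proof only
through the following standard fact.

\begin{lemma}[One query \cite{Zim08,CDP09}]\label{lem:tester}
Fix an input state and a POVM element $F$. There are a number $c\geq0$ and a
$2n$-qubit state $\tau$ such that, for every channel $\cN$, the outcome $F$ has
probability $c\,\tr[\tau J_\cN]$.
\end{lemma}

\begin{proof}
By enlarging the auxiliary system, we may assume that the input is pure. Write it
as $\sum_i\ket{v_i}\ket i=(V\otimes I)\ket\Omega$, where
$V\ket i=2^{n/2}\ket{v_i}$. As $V$ and $\cN$ act on different factors, the output
is $(V\otimes I)J_\cN(V^\dagger\otimes I)$. The probability of $F$ is therefore
$\tr[EJ_\cN]$ with $E=(V^\dagger\otimes I)F(V\otimes I)$. This operator is
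positive semidefinite, so it is a non-negative multiple of a state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\theta\in(\varepsilon,1]$. Let $\cP^*$ consist of the $(4^n-1)^2$ operators
$P=\sigma_B^\top\otimes\sigma_A$ with $A\neq0^n$ and $B\neq0^n$. For
$P\in\cP^*$, let $\cN_{\pm P}$ be the channel that measures $\sigma_B$ and, on
outcome $y\in\{\pm1\}$, prepares $2^{-n}(I\pm\theta y\sigma_A)$. That is,
\[
\cN_{\pm P}(X)=2^{-n}\big(\tr[X]\,I\pm\theta\tr[\sigma_BX]\,\sigma_A\big).
\]
This channel is entanglement-breaking and doubly-stochastic. Its only non-zero
PTM entries are $R_{0^n,0^n}=1$ and $R_{A,B}=\pm\theta$, so by \eqref{eq:ptm} its
Choi state is $4^{-n}(I\pm\theta P)$.

Take a successful $T$-query learner, and let $p_{\pm P}$ be the distribution of
its transcript on $\cN_{\pm P}$. We bound the overlap
\[
f_P=\sum_\ell\sqrt{p_{+P}(\ell)\,p_{-P}(\ell)}
\]
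from both sides.

\emph{Every overlap is bounded away from $1$.} Since $\theta>\varepsilon$, the
sign of the estimate of $R_{A,B}$ distinguishes $\cN_{+P}$ from $\cN_{-P}$, with
error probability at most $1/3$ on each. Every transcript gives the wrong answer
for one of the two channels, so
$\mu=\sum_\ell\min\{p_{+P}(\ell),p_{-P}(\ell)\}\leq2/3$. The corresponding maxima
sum to $2-\mu$. By Cauchy--Schwarz,
\begin{equation}\label{eq:small}
f_P\leq\sqrt{\mu(2-\mu)}\leq\sqrt{8/9}<17/18 .
\end{equation}

\emph{The average overlap is close to $1$.} A transcript $\ell$ determines the
input state and the observed POVM element in every round. By
Lemma~\ref{lem:tester}, its probability on any channel $\cN$ is
$c_\ell\prod_{t=1}^T\tr[\tau_{\ell,t}J_\cN]$, where $c_\ell\geq0$ and the states
$\tau_{\ell,t}$ do not depend on $\cN$. Thus
\begin{equation}\label{eq:likelihood}
p_{\pm P}(\ell)=p_0(\ell)\prod_{t=1}^T\big(1\pm\theta\tr[P\tau_{\ell,t}]\big),
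\end{equation}
where $p_0(\ell)=4^{-nT}c_\ell$ is the transcript distribution for the completely
depolarizing channel, whose Choi state is $4^{-n}I$. For $x_t\in[0,1]$ we have
$\prod_t\sqrt{1-x_t}\geq\prod_t(1-x_t)\geq1-\sum_tx_t$. Therefore
\[
f_P=\sum_\ell p_0(\ell)\prod_{t=1}^T\sqrt{1-\theta^2\tr[P\tau_{\ell,t}]^2}
\;\geq\;1-\theta^2\sum_\ell p_0(\ell)\sum_{t=1}^T\tr[P\tau_{\ell,t}]^2 .
\]
Averaging over $P\in\cP^*$ and using \eqref{eq:small} and \eqref{eq:parseval}
gives
\[
\frac{17}{18}>1-T\theta^2\,\frac{4^n}{(4^n-1)^2}.
\]
Since $4^n-1\geq\frac34\cdot4^n$, it follows that $T>4^n/(32\theta^2)$. Let
$\theta$ decrease to $\varepsilon$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We add three remarks.

\begin{remark}
The proof used only that each entry separately is accurate with probability
$2/3$. For that guarantee, the bound is optimal up to a constant. Indeed, random
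Clifford measurements on single Choi states give unbiased estimators of all
$\tr[PJ_\cN]$, each with variance at most $3\tr[P^2]=3\cdot4^n$ \cite{HKP20}. By
Chebyshev's inequality, $\cO(4^n/\varepsilon^2)$ queries then suffice.
\end{remark}

\begin{remark}
In \cite[Appendix~D]{Car22}, two hardness parameters are evaluated separately:
$\delta(O_1,\dots,O_M)$ for Choi access and $\Delta(O_1,\dots,O_M)$ for channel
access. They are always equal. By the computation in Lemma~\ref{lem:tester}, the
ratio in the definition of $\Delta$ is $\tr[O_i\tau]$ for a state $\tau$, so
$\Delta\leq\delta$ by convexity. The input $\ket\Omega$ realizes every pure
$\tau$, so $\Delta\geq\delta$. This explains why no channel-specific moment
computation is needed.
\end{remark}

\begin{remark}\label{rem:continuous}
For a POVM with continuous outcomes, the operators $E$ in
Lemma~\ref{lem:tester} form a matrix-valued measure, and $\tau$ is its density
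with respect to $\tr E$. The product in \eqref{eq:likelihood} is then the density
of $p_{\pm P}$ with respect to $p_0$, also when the private randomness is
continuous. The proof goes through with integrals in place of sums.
\end{remark}

\end{document}
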